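# Leaders and a continuously varying ignition exponent in spatial quorum percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quorum percolation with quorum $m\ge2$ in a culture of about $N$ neurons placed at random in a cube of dimension $d\ge2$. Each neuron receives input from all neurons in a ball of random radius, bounded below by a sufficiently large constant. The fraction of neurons with at least $k$ inputs is asymptotically $B/k$, which corresponds to the $k^{-2}$ tail proposed for Leader neurons. We prove that the fraction of initially firing neurons needed to ignite the culture is $N^{-1/\lambda(B)+o(1)}$ for $0\le B<B_-$, where $\lambda$ is continuous and strictly decreasing and $\lambda(0)=m$. For $B>B_+$ this fraction is of order $1/N$. Here $0<B_-\le B_+<\infty$, and both constants are $(1+o(1))m$ as $m\to\infty$. The window between them is left open. The finite-size exponent therefore depends on the amplitude of the tail, and not only on its power. For $0<B<B_-$, just above threshold, a burst can be started by a team of $O(\log N)$ highly connected neurons determined by the wiring, and by no team of smaller order.

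## I. Introduction

Bursts in a neuronal culture do not begin at arbitrary places. A small set of neurons, the Leaders, fires ahead of the others in burst after burst (Eytan and Marom, 2006; Eckmann et al., 2008). Imaging also shows waves emerging from a few preferred zones (Orlandi et al., 2013). A theory of initiation should explain how sparse activity spread over a dish becomes a dense local nucleus, and how much activity this requires.

In quorum percolation a neuron fires once $m$ of its inputs have fired (Cohen et al., 2010; Amini, 2010). Eckmann, Moses, Stetter, Tlusty and Zbinden (2010) used this model on a random graph to identify Leaders with neurons of high in-degree. From the exponential growth of the early burst they inferred a tail $p_k\approx Bk^{-2}$, which they attributed to a few very large dendritic trees. They asked how significant the power $-2$ is. They also observed numerically that the ignition threshold $f_*$ falls with the number $N$ of neurons. The use of a random graph rested on an estimate of Tlusty and Eckmann (2009), in which the initially firing neurons must form a nucleus by landing close together.

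Large dendritic trees offer another route to a nucleus. A neuron with a wide tree collects sparse activity and emits it at one point. If several such neurons lie close together, they excite neurons with narrower trees, and the process can repeat. For a $k^{-2}$ tail, every length scale contributes equally to this focusing.

In this paper we determine its effect when each neuron reads all the neurons in a ball around it, and all balls exceed a fixed minimal size. We first show that, over an interval of amplitudes $0\le B<B_-$, the threshold is a power of $N$ whose exponent moves continuously and strictly with $B$. We then show that, for positive $B$ in this interval, the work is done by a team of order $\log N$ neurons. Finally, we show that boundedly many initial neurons suffice when $B>B_+$. For a large quorum, the two regimes cover all amplitudes except a window of width $o(m)$ around $m$.

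The closest rigorous results concern undirected spatial graphs with degree exponent $\tau\in(2,3)$. There the threshold is $N^{-1/(\tau-1)}$ whatever the amplitude, and it is decided by the first round of activation (Candellero and Fountoulakis, 2016; Koch and Lengler, 2016). Falgas-Ravry and Sarkar (2021) analyze nucleation in geometric graphs with a single connection radius. In our setting the decisive event extends over a diverging number of scales. We know of no earlier proof that a bootstrap percolation exponent varies with the amplitude of a degree tail. The analogous dependence is classical for random coverings (Mandelbrot, 1972; Shepp, 1972).

## II. Methods

### A. Quorum percolation with dendritic balls

Fix $d\ge2$ and $m\ge2$. We scale the Euclidean norm $|\cdot|$ so that the closed ball $D(x,r)$ has volume $r^d$.

The dish is a cube of volume $N$. The positions of the neurons form a Poisson process of density one in it, and their radii are independent copies of a random variable $R$. We write $(x,r)$ for a neuron, and say that it lies in a set if $x$ does. Its inputs are all the other neurons in $D(x,r)$. Positions and radii together form the *wiring*. We assume throughout that

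$$
R\ge r_0,\qquad \lim_{r\to\infty} r^d\,\mathbb P(R\ge r)=B\in[0,\infty], \tag{1}
$$

where $r_0=r_0(d,m)$ is fixed in Section II.B. In an infinite dish the in-degree is Poisson with mean $R^d$, so $k\,\mathbb P(k_{\rm in}\ge k)\to B$.

Each neuron is independently a *seed* with probability $f$. Seeds fire at time zero. Any other neuron fires one step after $m$ of its inputs have fired, and firing is permanent. The culture *ignites* if at least $N/2$ neurons eventually fire. We set

$$
f_*(N)=\inf\{f:\mathbb P(\text{ignition})\ge 1/2\}.
$$

We write w.h.p. for "with probability tending to one as $N\to\infty$". The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. Nuclei and the ordinary neurons

Fix $r_1>r_0$ with $\mathbb P(R\ge r_1)\le1/10$. A neuron is *large* if its radius is at least $r_1$, and *ordinary* otherwise.

Divide space into cubic *cells* of volume $a\ge2m$. A cell inside the dish is good if it contains at least $3a/4$ ordinary neurons. Cells are good independently, with probability tending to one as $a\to\infty$. For site percolation in a box with parameter close enough to one, the largest cluster contains at least nine tenths of the sites w.h.p. (Deuschel and Pisztora, 1996). Fix $a=a(d,m)$ so that this applies, and let $r_0$ be the diameter of the union of two adjacent cells.

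Let $G$ be the union of the cells of the largest good cluster. It depends only on the ordinary neurons, and its volume is at least $0.8N$ w.h.p. A cell containing $m$ firing neurons is a *nucleus*. A nucleus in $G$ makes all ordinary neurons of $G$ fire, cell by cell. There are then at least $0.6N$ of them, so the culture ignites.

### C. The scale-invariant culture and its exponent

For $0<B<\infty$, let $\Pi_B$ be the Poisson process on $\mathbb R^d\times(0,\infty)$ in which neurons of radius at least $r$ have density $Br^{-d}$. Denote its intensity measure by $\mu_B$. This is the scale-invariant Boolean model (see Broman and Camia, 2010), whose law is unchanged by translations and dilations. Given a subculture and a starting set, a neuron fires if it does so after finitely many steps. Only finitely many neurons are needed to make it fire.

We use the Harris–FKG inequality, the Mecke formula and the Laplace functional of a Poisson process (Last and Penrose, 2017). We also use quantile coupling. Suppose one homogeneous Poisson culture has, for every $r$, a lower density of radii at least $r$ than another. Then the second can be obtained from the first by increasing radii and adding neurons.

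For $0<s\le1$, define the event $H(s)$ as follows. Keep only the neurons of $\Pi_B$ in $D(0,1)$, start from those of radius at least $2$, and require that at least $m$ neurons in $D(0,s)$ fire. Put

$$
h_B(s)=\mathbb P(H(s)),\qquad T=d\log(1/s).
$$

**Lemma 1.** *There is a nonincreasing function $\lambda$ on $(0,\infty)$ such that*

$$
h_B(s)\le s^{d\lambda(B)}\ \text{ for all } s,\qquad h_B(s)=s^{d\lambda(B)+o(1)}\ \text{ as } s\to0. \tag{2}
$$

*Moreover, $\lambda(B)\le\max\{1,\,m-2^{-d}B\}<m$.*

*Proof.* On $H(s)$, every neuron in $D(0,s)$ of radius at least $2s$ fires. Hence $H(s)$, together with the copy of $H(s')$ scaled to $D(0,s)$, implies $H(ss')$. Both events are increasing, so $h_B(ss')\ge h_B(s)h_B(s')$. Since $h_B$ is positive and monotone, Fekete's lemma gives (2). Monotonicity in $B$ is clear.

For the last bound we may assume that $\gamma=2^{-d}B\le m-1$. Put $u=e^{-t/d}$, and let $X_t$ count the neurons in $D(0,u)$ of radius at least $2u$. This is a stationary infinite-server queue: neurons arrive at rate $\gamma$, and each leaves at rate one. The ball of an arriving neuron contains all those present. So if $\zeta$ is the first time that $X_t<m$, then $\{\zeta>T\}\subset H(s)$.

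Let $Y_t=(X_t-m+1)\mathbf 1_{\zeta>t}$. For $k\ge m$ we have $\gamma-k\ge-(m-\gamma)(k-m+1)$. Therefore

$$
\frac{\mathrm d}{\mathrm dt}\mathbb EY_t=\mathbb E[(\gamma-X_t)\mathbf 1_{\zeta>t}]\ge-(m-\gamma)\,\mathbb EY_t ,
$$

and $\mathbb EY_T\ge ce^{-(m-\gamma)T}$. Since $X_T$ is Poisson with mean $\gamma$, Hölder's inequality gives $\mathbb EY_T\le C_\varepsilon\mathbb P(\zeta>T)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. Thus $\lambda(B)\le m-\gamma$. ∎

We set $\lambda(0)=m$.

Seeds are spread over the whole dish, so we also need a stationary version of this construction. Let $A$ be the set of neurons that fire in all of $\Pi_B$, started from those of radius at least $1$. Define

$$
Z=\#\{\text{neurons of }A\text{ in }D(0,1)\},\qquad g_B(s)=\mathbb P(A\text{ has at least }m\text{ neurons in }D(0,s)).
$$

Clearly $g_B\ge h_B$. We call $B$ *tame* if $\mathbb Ee^{cZ}<\infty$ for some $c>0$, and we let $B_-$ be the supremum of the tame amplitudes. By monotonicity, every $B\in(0,B_-)$ is tame. For tame $B$ there is $M$ such that

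$$
\mathbb P(Z>MT)\le Ce^{-2mT}\quad\text{for all }T>0. \tag{3}
$$

The same $M$ works for all smaller amplitudes.

### D. Crowding and shielding

One neuron can contribute to a quorum at many scales. The next lemma controls this dependence. For $b>1$ we write $u_t=b^{-t}$.

**Lemma 2.** *Let $\alpha,\beta>0$ and $1<z<b^d$. Let $F$ be a finite set of pairs $(t,q)\in\mathbb Z\times\mathbb R^d$ such that the balls $D(q,\alpha u_t)$ with the same $t$ are disjoint. The probability that each of these balls contains at least $m$ neurons of $\Pi_B$ of radius at least $\beta u_t$ is at most $p^{|F|}$, where*

$$
p=z^{-m}\exp\left\{B\Big(\frac\alpha\beta\Big)^d(z-1)\frac{1-b^{-d}}{1-zb^{-d}}\right\}. \tag{4}
$$

*Proof.* Let $n(\xi)$ be the number of pairs that count the neuron $\xi=(x,r)$. To each such pair attach the integer $j=\lfloor\log_b(r/(\beta u_t))\rfloor\ge0$. These pairs have different $t$, so their integers $j$ are distinct. Hence

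$$
z^{n(\xi)}-1=(z-1)\sum_{i=0}^{n(\xi)-1}z^i\le(z-1)\sum_{\text{pairs counting }\xi}z^j .
$$

The neurons counted by a given pair with a given $j$ have $\mu_B$-measure $B(\alpha/\beta)^d(1-b^{-d})b^{-dj}$. Insert this into $\mathbb E z^{\sum_\xi n(\xi)}=\exp\int(z^n-1)\,\mathrm d\mu_B$, and apply Markov's inequality to the event $\sum_\xi n(\xi)\ge m|F|$. ∎

**Lemma 3.** *Let $v>0$ and $0<u\le1$. Suppose that $A$ has no neuron in the shell $v<|x|\le v+u$. Then every neuron of $A$ in $D(0,v)$ also fires in the subculture of neurons in $D(0,v)$, started from those of radius at least $u$. In particular, if $A$ has $m$ neurons in $D(0,v)$, then this ball contains $m$ neurons of radius at least $u$.*

*Proof.* A neuron in $D(0,v)$ of radius less than $u$ has all its inputs in $D(0,v+u)$, and hence all its firing inputs in $D(0,v)$. Induction on the firing time gives the first claim. The second holds because a starting set of fewer than $m$ neurons cannot grow. ∎

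### E. Validity of the model

As in the original quorum model, there is no inhibition and no recovery. We also place the output of a neuron at its position, and let it connect to everything within its dendritic ball. The in-degree is then proportional to the volume of the tree. In the long-axon picture of Eckmann et al. (2010) it is proportional to the radius, and our theorems do not cover that geometry. They are also asymptotic in $N$, and do not locate the size at which the asymptotic regime begins.

## III. Results

### A. The ignition exponent and the team of Leaders

**Theorem 1.** *Let $d\ge2$ and $m\ge2$. There are constants $0<B_-\le B_+<\infty$, depending only on $d$ and $m$, with the following properties for every radius distribution satisfying (1).*

*(i) If $0\le B<B_-$, then*

$$
f_*(N)=N^{-1/\lambda(B)+o(1)} .
$$

*The function $\lambda$ depends only on $d$ and $m$. On $[0,B_-)$ it is continuous and strictly decreasing, with $\lambda(0)=m$ and $1<\lambda(B)\le m-2^{-d}B$.*

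*(ii) If $B_+<B\le\infty$, then $c/N\le f_*(N)\le C/N$ for large $N$.*

*(iii) For fixed $d$, both $B_-/m$ and $B_+/m$ tend to $1$ as $m\to\infty$. If $d=2$ or $d=3$, then also $\inf_{B<B_-}\lambda(B)=o(m)$.*

**Theorem 2.** *Assume (1) with $0<B<B_-$, and let $f=N^{-1/\lambda(B)+\delta}$, where $\delta>0$ is fixed and sufficiently small.*

*(i) W.h.p. one can choose, from the wiring alone, a cell in $G$ and a set $S$ of at most $C\log N$ large neurons with the following property. With conditional probability tending to one over the seeds, the subculture formed by $S$ and the seeds turns this cell into a nucleus within $C\log N$ steps.*

*(ii) W.h.p. there is no set $S$ of at most $c\log N$ large neurons such that the subculture formed by $S$, the seeds and the ordinary neurons ignites. Here $S$ may depend on the seeds.*

Sections III.B–D analyze the scale-invariant culture. Sections III.E and III.F return to the dish, and Section III.G treats the range of $\lambda$.

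### B. Activity stays sparse almost up to $B=m$

**Proposition 4.** *We have $B_->0$, and $\liminf_{m\to\infty}B_-/m\ge1$.*

We construct a function $\rho$ such that every firing neuron $(x,r)$ has $r\ge\rho(x)$. The idea of a Lipschitz surface that avoids rare defects comes from Dirr et al. (2010). Here its height is a dendritic radius, and the defects are dependent across scales.

*Proof.* Fix $0<\kappa\le1/2$ and $b\ge1+\kappa$. In this proof, $C$ depends only on $d$ and $\kappa$. Let $\Lambda$ be a cubic lattice with covering radius $\kappa$. A *site* is a pair $(t,q)$ with $t\in\{0,1,\dots\}$ and $q\in u_t\Lambda$. It is *crowded* if $D(q,(1+\kappa)u_t)$ contains at least $m$ neurons of radius at least $(1-\kappa)u_{t+1}$. For a finite set $F$ of sites, put

$$
\sigma_{t,q}(y)=u_{t+1}+\kappa\,(|y-q|-5u_t)_+,\qquad \rho_F=\min\Big\{1,\min_{w\in F}\sigma_w\Big\}.
$$

The function $\rho_F$ is $\kappa$-Lipschitz. A site $(t,q)$ is *exposed* by $F$ if $\rho_F(q)\le2u_t$. We call $F$ *admissible* if it satisfies two conditions:

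- its sites can be ordered so that each is exposed by the set of its predecessors;
- any two of its sites with the same $t$ are more than $4u_t$ apart.

*Step 1: constructing the barrier.* Keep only the finitely many neurons in a large box with radius above a small cutoff. Our bounds will be uniform in this truncation, so they pass to $Z$ by monotone convergence. We claim that there is an admissible set $F$ of crowded sites such that $r\ge\rho_F(x)$ for every firing neuron $(x,r)$.

Start with $F=\emptyset$, and inspect the neurons in order of firing. Suppose that $(x,r)$ is the first with $r<\rho_F(x)$. It is not in the starting set, so it has $m$ earlier firing inputs. Each such input $(y,r')$ satisfies $r'\ge\rho_F(y)\ge(1-\kappa)\rho_F(x)$.

Choose $t$ with $u_{t+1}<\rho_F(x)\le u_t$, and a site $(t,q)$ with $|q-x|\le\kappa u_t$. This site is crowded and exposed. Any $(t,q')\in F$ has $|x-q'|>5u_t$, because $\rho_F(x)>u_{t+1}$. Adding $(t,q)$ therefore preserves admissibility, and it lowers $\rho_F(x)$ to $u_{t+1}$. After finitely many additions we have $r\ge\rho_F(x)$, and we continue. This proves the claim.

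*Step 2: each site adds a bounded volume.* Let $I(F)=\int(\rho_F^{-d}-1)\,\mathrm dy$. If $w=(t,q)$ is exposed by $F$, then $\rho_F(y)\le2u_t+\kappa|y-q|$. Hence

$$
I(F\cup\{w\})-I(F)\le\int\Big[\sigma_w(y)^{-d}-(2u_t+\kappa|y-q|)^{-d}\Big]\mathrm dy\le Cb^d .
$$

For the last bound, scale to $u_t=1$ and $q=0$. The integrand is then at most $b^d$ for $|y|\le10$, and at most $C|y|^{-d-1}$ elsewhere. Thus $I(F)\le Cb^d|F|$ for admissible $F$.

Let $\Gamma$ be a union of $k$ unit lattice cubes, and let $\Gamma^+$ be its $1$-neighborhood. If $(t,q)$ is exposed, then $\rho_F\le3u_t$ on the fundamental cube of $u_t\Lambda$ centered at $q$. The number of exposed sites with $q\in\Gamma$ is therefore at most

$$
C\int_{\Gamma^+}\sum_{t:\,3u_t\ge\rho_F(y)}u_t^{-d}\,\mathrm dy\le C\int_{\Gamma^+}\rho_F^{-d}\,\mathrm dy\le C\,(k+b^d|F|). \tag{5}
$$

*Step 3: counting barriers near the origin.* Put $L=6+1/\kappa$. We have $\sigma_{t,q}<1$ only within distance $L-1$ of $q$. Form a graph on the sites of $F$ and the origin, joining two of them when their positions are within distance $L$. Let $F_0$ be the set of sites connected to the origin. Then $\rho_{F_0}=\rho_F$ on $D(0,1)$. Also, $F_0$ is admissible, since each of its sites is exposed either by the empty set or by a single predecessor within distance $L$.

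We count the possible sets $F_0$ of size $n$. Their positions and the origin lie in a connected union $\Gamma$ of at most $C(n+1)$ unit cubes. There are at most $C^{n+1}$ such unions.

Given $\Gamma$, fix an enumeration of the sites over it. Repeatedly ask whether the first unexamined site exposed by the sites already found belongs to $F_0$. By admissibility, this procedure finds all of $F_0$. By (5), it asks at most $Cb^d(n+1)$ questions, and exactly $n$ answers are positive. The answers determine $F_0$. So there are at most

$$
C^{n+1}\binom{\lceil Cb^d(n+1)\rceil}{n}\le(C_0b^d)^{n+1}
$$

possibilities, where $C_0=C_0(d,\kappa)$.

*Step 4: the tail of $Z$.* By Lemma 2, all sites of a given admissible set of size $n$ are crowded with probability at most $p^n$. Here $p$ is given by (4) with $\alpha=1+\kappa$ and $\beta=(1-\kappa)/b$. Suppose that

$$
C_0b^dp\le1/2. \tag{6}
$$

For a given $F_0$ of size $n$, the number of neurons in $D(0,1)$ with $r\ge\rho_{F_0}(x)$ is Poisson with mean at most $B(1+Cb^dn)$. A Poisson variable of mean $\nu$ exceeds $k$ with probability at most $e^{-k+2\nu}$. Therefore

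$$
\mathbb P(Z>k)\le\sum_{n>\eta k}C_0b^d\,2^{-n}+\sum_{n\le\eta k}(C_0b^d)^{n+1}e^{-k+2B(1+Cb^dn)} .
$$

For small $\eta>0$ this decays exponentially in $k$. So (6) implies that $B$ is tame.

*Step 5: choosing the parameters.* First take $\kappa=1/2$ and $z=b^d/2$. Then $p\le(2b^{-d})^m\exp(3^dBb^{2d})$. Since $m\ge2$, condition (6) holds if we choose $b$ large and then $B$ small. Thus $B_->0$.

Next let $B=(1-\varepsilon)m$. Take $b=1+\kappa$, with $\kappa$ so small that $\theta=(1-\varepsilon)(\alpha/\beta)^d<1$. By (4), $m^{-1}\log p$ does not depend on $m$, and it equals $-(z-1)(1-\theta+o(1))$ as $z\downarrow1$. Fix $z$ so that it is negative. Then (6) holds for all large $m$. ∎

### C. Distant neurons do not change the exponent

**Proposition 5.** *If $0<B<B_-$, then $g_B(s)=s^{d\lambda(B)+o(1)}$ as $s\to0$.*

*Proof.* Only the upper bound needs proof. Fix $\varepsilon\in(0,1)$. Put $v_i=(1+\eta)^{-i}$, and consider the disjoint shells $v_i<|x|\le(1+\eta)v_i$ with $i\ge1$ and $v_i\ge s^\varepsilon$. For a small fixed $\eta>0$ and all small $s$, there are more than $MT$ of them. On $\{Z\le MT\}$, one of them contains no neuron of $A$.

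Let $h^\eta$ be defined like $h_B$, but starting from all radii at least $\eta$. Lemma 3, scaling and (3) give

$$
g_B(s)\le Ce^{-2mT}+CT\,h^\eta(s^{1-\varepsilon}).
$$

In the event defining $h^\eta$, the starting neurons matter only through their positions. These form a Poisson process of density $B\eta^{-d}$ in $D(0,1)$, independent of the neurons of radius less than $\eta$. If this density is changed to $B2^{-d}$, the probability of the event becomes at most $h_B$. The likelihood ratio for the change is an exponential of a Poisson count, so all its moments are finite. Hölder's inequality gives $h^\eta\le Ch_B^{1-\varepsilon}$. By (2),

$$
g_B(s)\le Ce^{-2mT}+CT\,s^{d\lambda(B)(1-\varepsilon)^2}.
$$

Since $\lambda(B)<m$ and $\varepsilon$ is arbitrary, the claim follows. ∎

### D. The exponent varies continuously and strictly

**Proposition 6.** *On $[0,B_-)$, the function $\lambda$ is continuous, strictly decreasing and larger than $1$.*

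*Proof.* Let $0<B<B'<B_-$. Obtain $\Pi_B$ from $\Pi_{B'}$ by retaining each neuron with probability $B/B'$. Take $M$ from (3) for $B'$.

*Continuity away from zero.* On $H(s)\cap\{Z\le MT\}$, at most $MT$ neurons of $\Pi_{B'}$ are needed to realize $H(s)$. Requiring that they are all retained gives

$$
h_B(s)\ge(B/B')^{MT}\big(h_{B'}(s)-Ce^{-2mT}\big).
$$

Hence $0\le\lambda(B)-\lambda(B')\le M\log(B'/B)$, with $M$ locally uniform.

*Strict decrease and continuity at zero.* We show that a cascade has many bottlenecks, at each of which thinning may cut it. Fix $0<\varepsilon<1/4$. Let $b$ be large and put $K=\lceil Md\log b/\varepsilon\rceil+1$, so that $2\le K<b$. Take $s=u_n$, so that $T=nd\log b$. In $\Pi_{B'}$, we call a level $j\in\{1,\dots,n\}$

- *wide* if each shell $iu_j<|x|\le(i+1)u_j$, $1\le i<K$, contains a neuron of $A$;
- *rich* if $D(0,Ku_j)$ contains more than $J$ neurons with radius in $[u_j,u_{j-1})$;
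- *inherited* if $D(0,Ku_j)$ contains at least $m$ neurons of radius at least $u_{j-1}$.

The integer $J$ is chosen below. The shells are all disjoint, so on $\{Z\le MT\}$ at most $\varepsilon n$ levels are wide.

For inherited levels, apply Lemma 2 with $\alpha=K$, $\beta=b$ and $z=(b/K)^d$. It gives $p\le(K/b)^{dm}e^{2B'}$. Since $K=O(\log b)$, we can fix $b$ so large that

$$
\mathbb P(\text{at least }(1-3\varepsilon)n\text{ levels are inherited})\le2^np^{(1-3\varepsilon)n}\le e^{-(1-4\varepsilon)mT}.
$$

The counts defining rich levels are independent Poisson variables with mean at most $B'K^d$. We can thus fix $J$ so that more than $\varepsilon n$ levels are rich with probability at most $e^{-2mT}$.

Outside these exceptional events, at least $\varepsilon n$ levels have none of the three properties. Let $j$ be such a level, and suppose that $H(s)$ holds in $\Pi_B$. The shell without firing neurons at level $j$ remains so after thinning. By Lemma 3, $D(0,Ku_j)$ then contains $m$ retained neurons of radius at least $u_j$. The level is not inherited, so one of its at most $J$ neurons with radius in $[u_j,u_{j-1})$ must be retained.

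Given $\Pi_{B'}$, these requirements are independent for different $j$. Each has probability at most $\vartheta=1-(1-B/B')^J<1$. Therefore

$$
h_B(s)\le\vartheta^{\varepsilon n}h_{B'}(s)+Ce^{-(1-4\varepsilon)mT},
$$

and so

$$
\lambda(B)\ge\min\Big\{(1-4\varepsilon)m,\ \lambda(B')+\frac{\varepsilon\log(1/\vartheta)}{d\log b}\Big\}. \tag{7}
$$

By Lemma 1 we may choose $\varepsilon$ with $(1-4\varepsilon)m>\lambda(B')$. Then (7) gives $\lambda(B)>\lambda(B')$. The constants $b$ and $J$ do not depend on $B$, and $\vartheta\to0$ as $B\to0$. So (7), with $\varepsilon$ arbitrarily small, also gives $\lambda(B)\to m$ as $B\to0$.

*The bound $\lambda>1$.* A neuron added at $(x,r)$ fires if $D(x,r)$ contains $m$ neurons of $A$. By the Mecke formula,

$$
\infty>\mathbb EZ\ge Bd\int_0^1h_B(r)\,r^{-d-1}\,\mathrm dr .
$$

Thus $\lambda\ge1$ on $(0,B_-)$. Strict decrease makes this inequality strict. ∎

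### E. From the exponent to the finite culture

We now prove Theorem 1(i) and Theorem 2. Let $0\le B<B_-$, and write $\lambda=\lambda(B)$.

#### 1. No ignition below the threshold

Choose $B<B''<B'<B_-$. Choose $r_2\ge r_1$ such that $\mathbb P(R\ge r)\le B''r^{-d}$ for $r\ge r_2$. Let $f\to0$, and define $\ell$ by $f\ell^d=B'-B''$.

Let $U$ be the event that some non-seed neuron of radius less than $r_2$ fires. W.h.p. the seeds and the large neurons number fewer than $N/2$, and then ignition requires $U$. The first neuron that realizes $U$ has $m$ inputs that fired using only seeds and neurons of radius at least $r_2$.

Regard the seeds as having radius $\ell$, and cap all other radii at $\ell$. For $r_2\le r\le\ell$, the density of radii at least $r$ is at most $f+B''r^{-d}\le B'r^{-d}$. The activity of the seeds and the neurons of radius at least $r_2$ is therefore dominated by that of $\Pi_{B'}$, started from all radii at least $\ell$. Cover the dish by $CN$ balls of radius $r_2$. Proposition 5 gives

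$$
\mathbb P(U)\le CN\,g_{B'}(2r_2/\ell)=Nf^{\lambda(B')+o(1)}. \tag{8}
$$

If $f=N^{-1/\lambda-\delta}$ with $\delta>0$, this tends to zero when $B'$ is close to $B$, by Proposition 6.

#### 2. A team of Leaders above the threshold

Suppose first that $B=0$. Given the wiring, each cell of $G$ independently contains $m$ seeds with probability at least $f^m$. So the culture ignites w.h.p. if $Nf^m\to\infty$.

Now let $B>0$ and $f=N^{-1/\lambda+\delta}$, with $0<\delta<1/\lambda$. By Proposition 6, we can choose $0<B'<B$ and $\lambda'>\lambda(B')$ such that

$$
\lambda'(1/\lambda-\delta/2)<1-\delta/4 .
$$

Choose $r_2\ge r_1$ with $\mathbb P(R\ge r)\ge B'r^{-d}$ for $r\ge r_2$. The large neurons dominate the part of a copy of $\Pi_{B'}$ that lies in the dish and has radii at least $r_2$. This copy is independent of $G$.

Fix $s<1$ with $h_{B'}(s)>s^{d\lambda'}$. Let $H_J$ be the event that $H(s)$ is realized by a set of at most $J$ neurons, all of radius at least $1/J$. These events increase to $H(s)$, so we can fix $J$ with $\mathbb P(H_J)\ge s^{d\lambda'}$.

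Put $v_i=Jr_2s^{-i}$. Let $n$ be minimal with $v_n^d\ge N^{\delta/2}/f$, and put $\ell=v_n$. Then $n=O(\log N)$, and $\ell^d$ is of order $N^{1/\lambda-\delta/2}$. For a cell with center $y$, let $E_y$ be the event in $\Pi_{B'}$ that

- the copy of $H_J$ scaled to $D(y,v_i)$ occurs for every $1\le i\le n$;
- the cell contains $m$ neurons of radius at least $2v_0$.

By the Harris–FKG inequality,

$$
\pi:=\mathbb P(E_y)\ge c\,s^{dn\lambda'}\ge cN^{-1+\delta/4}.
$$

The event $E_y$ is realized by a team of at most $Jn+m$ neurons, all of radius at least $r_2$. If $D(y,v_i)$ contains $m$ firing neurons, the $i$th part of the team produces $m$ firing neurons in $D(y,v_{i-1})$. So any $m$ seeds in $D(y,\ell)$ make the cell a nucleus, within $Jn+m$ steps.

It remains to find such a cell in $G$. Condition on ordinary neurons for which $G$ has volume at least $0.8N$. Let $X$ count the cells of $G$ for which $D(y,\ell)$ lies in the dish and $E_y$ occurs. Then $\mathbb EX\ge cN^{\delta/4}$.

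The events $E_y$ and $E_{y'}$ are independent when $|y-y'|>2\ell$. Let $W_y$ count the centers $y'$ within distance $2\ell$ of $y$ for which $E_{y'}$ occurs. Each of the corresponding cells contains a neuron that fires in $\Pi_{B'}$ started from all radii at least $2\ell$. Hence $W_y$ is at most a sum of boundedly many variables distributed as $Z$.

Tameness gives $\mathbb P(W_y>k)\le Ce^{-ck}$, and so $\mathbb E[\mathbf 1_{E_y}W_y]\le C\pi\log N$. Thus

$$
\operatorname{Var}X\le C\log N\cdot\mathbb EX ,
$$

and $X>0$ w.h.p. by Chebyshev's inequality.

By a union bound, w.h.p. all the balls $D(y,\ell)$ under consideration contain at least $\ell^d/2$ neurons of the culture. Choose a cell and a team as above from the wiring. The number of seeds in $D(y,\ell)$ is then conditionally binomial, with mean at least $N^{\delta/2}/2$. It is at least $m$ with conditional probability tending to one.

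This proves Theorem 2(i). Together with (8), Lemma 1 and Proposition 6, it also proves Theorem 1(i). ∎

#### 3. No smaller team suffices

Delete each large non-seed neuron independently with probability $1/2$. This halves the amplitude, so the proof of (8) applies to the thinned culture with $B''=0.6B$ and $B'=0.7B$. Since $\lambda(0.7B)>\lambda$, for small $\delta$ the event $U$ has probability at most $N^{-\gamma}$ in the thinned culture, for some $\gamma>0$.

Suppose that the seeds number fewer than $N/4$, which holds w.h.p., and that a set $S$ as in Theorem 2(ii) exists. Then $S$ and the seeds cause an ordinary non-seed neuron to fire. With conditional probability at least $2^{-c\log N}$, all of $S$ survives the deletion, and then $U$ occurs in the thinned culture. So such a set exists with probability at most $N^{-\gamma+c\log2}+o(1)$. Taking $c$ small proves Theorem 2(ii). ∎

### F. Heavy tails ignite from boundedly many seeds

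**Proposition 7.** *For $0<\varepsilon\le1$ there is $B_\varepsilon$, depending only on $d$ and $\varepsilon$, with the following property. If (1) holds with $B>\max\{(1+\varepsilon)m,B_\varepsilon\}$, and $fN\to\infty$, then the culture ignites w.h.p.*

*Proof.* Put $B'=\max\{(1+\varepsilon)m,B_\varepsilon\}$. Independently set aside a small fraction of the large neurons as a *reserve*, and call the other large neurons *working*. We can do this so that working neurons of radius at least $r$ have density at least $B'r^{-d}$ for all $r\ge r_2$, with some $r_2\ge r_1$.

Choose $0<\kappa\le1/2$ and $b=1+\kappa$ with $(1+\varepsilon)((1-\kappa)/b)^d\ge1+\varepsilon/2$. Put $K=2/\kappa$, and fix $n_0$ with $b^{n_0}>4$. We call a ball $D(y,Ku)$

- *charged* if all its neurons of radius at least $u$ fire;
- *conducting* if, for each $0\le t<n_0$, every ball of radius $ub^{-t-1}$ inside it contains $m$ working neurons of radius at least $ub^{-t}$.

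Suppose that the ball is both charged and conducting. By induction on $t\le n_0$, all neurons of radius at least $ub^{-t}$ in $D(y,Ku-u\sum_{i=1}^tb^{-i})$ fire. The sum is less than $1/\kappa$, so these balls all contain $D(y,Ku/2)$. Inside the latter we fix two disjoint balls of radius $Kub^{-n_0}$, the *children*. Both are charged.

For $ub^{-n_0}\ge r_2$, a ball fails to conduct with probability at most $1/20$, provided that $B_\varepsilon$ is large. To see this, it suffices to check a net of balls of radii $(1-\kappa)ub^{-t-1}$, whose size depends only on $d$ and $\varepsilon$. Each count is Poisson with mean at least $\max\{(1+\varepsilon/2)m,\,B_\varepsilon/2\}$, and Chebyshev's inequality applies.

Choose $\ell=r_2b^{n_0n}$ with $\ell^d$ of order $\sqrt{N/f}$. Then $f\ell^d\to\infty$ and $N/\ell^d\to\infty$. Starting from a root of radius $K\ell$, form the binary tree of children down to leaves of radius $Kr_2$. W.h.p. every ball of radius $\ell/2$ in the root contains $m$ working seeds, and the root is then charged.

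Suppose that no leaf has only conducting ancestors. The first nonconducting balls along the branches then form a cutset of pairwise disjoint balls. There are at most $4^{k-1}$ such cutsets of size $k$, and disjoint balls conduct independently. This event therefore has probability at most $\sum_{k\ge1}4^{k-1}20^{-k}=1/16$.

So with probability at least $1/2$ the construction yields a charged leaf. Select the first in a fixed order, and call its center $Y$. It is determined by the working neurons in the root and their seed marks.

Condition on ordinary neurons for which $G$ has volume at least $0.8N$. Place disjoint roots on a cubic grid with spacing of order $\ell$, keeping those inside the dish. Averaged over a uniform shift of the grid, $\sum_{\rm roots}\mathbb P(Y\in G)$ is at least $cN/\ell^d$. Fix a shift that achieves this bound.

If $Y\in G$, its cell lies in the charged leaf. With a fixed positive probability, that cell contains $m$ reserve neurons of radius at least $r_2$, and is then a nucleus. Different roots are independent. So a nucleus forms in $G$ with probability at least $1-e^{-cN/\ell^d}$, which tends to one. ∎

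Define $B_+=\inf_{0<\varepsilon\le1}\max\{(1+\varepsilon)m,B_\varepsilon\}$. For $B>B_+$, Proposition 7 shows that $Nf_*(N)$ is bounded. It is also bounded away from zero, since there are no seeds with probability $e^{-fN}$. This proves Theorem 1(ii).

Since $\lambda>1$ below $B_-$, parts (i) and (ii) force $B_-\le B_+$. Also $\limsup_{m\to\infty}B_+/m\le1$. With Proposition 4, this gives $B_\pm/m\to1$.

### G. The range of the exponent in two and three dimensions

It remains to prove the last claim of Theorem 1(iii). Fix a large $K$ and $s<1/(4K)$. Let $B=(1-K^{-2})m$, which is less than $B_-$ for large $m$.

Define a Poisson law $\mathbb Q$ by raising the amplitude of $\Pi_B$ in two regions over $D(0,1)$. For $r\ge2$ we raise it to $2(16K)^dm$. In the cone $\{s\le r<2,\ |x|\le Kr\}$ we raise it to $B^+=(1+C_1K^{-2})m$, where $C_1=C_1(d)$ is chosen below.

We claim that $\mathbb Q(H(s))\to1$ as $m\to\infty$. All intensities are proportional to $m$. By the uniform law of large numbers over balls, it suffices to check that the finitely many families of counts used below have means exceeding $m$ by a fixed factor.

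A ball of radius $1/(4K)$ centered in $D(0,1)$ meets $D(0,1)$ in volume at least $(8K)^{-d}$. It therefore contains at least $2m$ starting neurons on average. So all neurons in $D(0,1)$ of radius at least $1/(4K)$ fire.

Put $\rho_u(x)=(u^2+|x|^2/K^2)^{1/2}$. Suppose that $s<u\le1/(4K)$ and that all neurons in $D(0,1)$ with $r\ge\rho_u(x)$ fire. This holds for $u=1/(4K)$. We show that it then holds for $u'=(1-K^{-2})u$.

Only $|x|<1/4$ needs attention, and for such $x$ the ball $D(x,\rho_{u'}(x))$ lies in $D(0,1)$. We have $\rho_{u'}\ge(1-K^{-2})\rho_u$. The function $\rho_u$ is $K^{-1}$-Lipschitz, and the Hessian of $\rho_u^{-d}$ has norm at most $CK^{-2}\rho_u^{-d-2}$. The linear Taylor term averages to zero over a ball. Thus the mean number of neurons $(y,r)$ in this ball with $r\ge\rho_u(y)$ is at least

$$
B^+\int_{D(x,\rho_{u'}(x))}\rho_u(y)^{-d}\,\mathrm dy\ge B^+(1-CK^{-2})\ge(1+K^{-2})m,
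$$

provided that $C_1$ and then $K$ are large. This completes the induction step. At the last step $u'\le s$, and taking $x=0$ gives $H(s)$. The claim follows.

Let $\phi$ be the ratio of the two intensities. The Cauchy–Schwarz inequality gives

$$
\mathbb Q(H(s))^2\le h_B(s)\exp\int(\phi-1)^2\,\mathrm d\mu_B\le h_B(s)\exp\{m(C_K+CK^{d-4}T)\}.
$$

Here $C$ depends only on $d$, and $C_K$ only on $d$ and $K$. We used that the cone has measure at most $BK^d(T+d\log2)$, and that $\phi-1=O(K^{-2})$ on it. Fekete's lemma gives $\lambda(B)\le-T^{-1}\log h_B(s)$, so

$$
\limsup_{m\to\infty}\frac{\lambda((1-K^{-2})m)}{m}\le\frac{C_K}{T}+CK^{d-4}.
$$

Let $T\to\infty$, and then $K\to\infty$. For $d\le3$ the right side tends to zero. This completes the proof of Theorem 1. ∎

### H. Summary of Results

Under assumption (1), the threshold depends on the tail as follows.

| Tail amplitude | Threshold $f_*(N)$ | Mechanism attaining it |
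|---|---|---|
| $B=0$, including $p_k\propto k^{-\tau}$ with $\tau>2$ | $N^{-1/m+o(1)}$ | $m$ seeds fall in one cell |
| $0<B<B_-$ | $N^{-1/\lambda(B)+o(1)}$ | a rare team of order $\log N$ Leaders |
| $B>B_+$, including $1<\tau<2$ | of order $1/N$ | a branching cascade through all scales |

## IV. Discussion

### A. Leaders and initiation zones

Theorem 2 connects Leaders with initiation zones. For $0<B<B_-$, a high in-degree alone does not make a neuron useful for ignition near threshold. The team that we construct consists of neurons whose dendritic trees shrink geometrically around a common point. Both the team and the point belong to the wiring, and they respond to almost every choice of seeds. We have not proved that the first nucleus of a burst always comes from such a fixed team.

### B. Why is the tail $k^{-2}$ special?

Consider the mean number of neurons of radius at least $r$ in a ball of radius $r$. As $r$ grows, it tends to zero for lighter tails and to infinity for heavier ones. For the $k^{-2}$ tail it tends to $B$. In the tame regime, passing from one scale to the next then costs a constant factor in probability. There are of order $\log(1/f)$ scales, so a change in that factor becomes a change in the power of $f$. This is why, in this model, a finite-size exponent cannot be predicted from the power of the degree distribution alone.

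### C. The remaining window

We have not determined the threshold for $B_-\le B\le B_+$. This window is relatively narrow for a large quorum, but our constants give little quantitative information when $m$ is small. The main open question is whether $\lambda(B)\to1$ as $B\uparrow B_-$, with boundedly many seeds sufficient as soon as $B>B_-$.
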